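# A Multiscale Scheme for Quantile Regression with Optimal Rates in Every $L^s$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for quantile regression under a noise condition of $p$-average type $q$ are stated in a space $L^r$ that depends on the noise. We determine the optimal rate in every $L^s$, $0<s<\infty$, up to constant factors, when $p$ is finite and the hypothesis space satisfies a polynomial bound on its $\ell^2$-empirical entropy. One scheme without tuning parameters attains all these rates. Empirical risk minimization and kernel regularization can miss them by a power of the sample size, even in $L^2$ and on a Sobolev ball.

## 1. Introduction

This paper is about the norm in which the error of quantile regression is measured. Let $X$ be a compact metric space and $\rho$ a probability measure on $Z=X\times[-1,1]$, with marginal $\rho_X$ and conditional distribution functions $F_x$. Fix $\tau\in(0,1)$. The target is a measurable function $f^*=f_{\tau,\rho}$ with $F_x(f^*(x)-)\le\tau\le F_x(f^*(x))$. We observe an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$. The hypothesis space $\mathcal H$ is a compact subset of the unit ball of $C(X)$.

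With the pinball loss $L_\tau(u)=u(\tau-\mathbf 1\{u<0\})$, put $\mathcal E_{\mathbf z}(f)=\frac1m\sum_iL_\tau(y_i-f(x_i))$. The two standard algorithms are empirical risk minimization (ERM) and regularization in a reproducing kernel Hilbert space $\mathcal H_K$:
$$
f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\mathcal E_{\mathbf z}(f),\qquad
f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\}.\tag{1}
$$

Xiang [1] analyzed the first, and Steinwart and Christmann [2] the second, when $\rho$ has a $\tau$-quantile of $p$-average type $q$. Both bound the error in $L^r_{\rho_X}$ with $r=pq/(p+1)$. Later work treats additive kernels under this condition [3], or obtains $L^2$ rates under a uniform lower bound on the conditional density [4, 5], which corresponds to $p=\infty$ and $q=2$.

The index $r$ is thus chosen by the unknown distribution. If $q=2$ and $p<\infty$, for instance, it is always less than 2. We ask what can be achieved in a space $L^s_{\rho_X}$ chosen by the user, and whether (1) achieves it.

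Our upper bounds are attained by the following scheme. Let $\varphi(u)=\min\{1,\max\{0,u-4\}\}$. At a scale $t>0$, compare two functions by
$$
T_t(f,g)=\frac1m\sum_{i=1}^m\Big[\varphi^2\Big(\frac{f(x_i)-g(x_i)}t\Big)-\varphi^2\Big(\frac{g(x_i)-f(x_i)}t\Big)\Big]\Big(\mathbf 1\Big\{y_i\le\frac{f(x_i)+g(x_i)}2\Big\}-\tau\Big).\tag{2}
$$
A positive value is evidence against $f$, and $T_t(g,f)=-T_t(f,g)$. Fix a dense sequence $\mathcal H_0$ in $\mathcal H$. Let $f^t_{\mathbf z}$ be its first member that minimizes $\sup_{g\in\mathcal H_0}T_t(f,g)$ over $f\in\mathcal H_0$ to within $1/m$.

We combine the scales $t_j=2^{-j}$ from coarse to fine. Writing $[u]_b$ for the projection of $u$ onto $[-b,b]$, set
$$
\hat f_0=0,\qquad \hat f_j=\hat f_{j-1}+\big[f^{t_j}_{\mathbf z}-\hat f_{j-1}\big]_{18t_j},\qquad \hat f_{\mathbf z}=\lim_{j\to\infty}\hat f_j.\tag{3}
$$
The limit is uniform, and stopping at $j=m$ changes it by at most $18\cdot2^{-m}$. The output is continuous but need not lie in $\mathcal H$. The scheme uses only $\mathbf z$, $\tau$ and $\mathcal H$.

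Several ingredients have precedents. Minimizing the worst outcome of antisymmetric tests is the principle of [6, 7]. Residual signs are used in regression depth [8], and (3) is in the spirit of Lepski's method [9]. Our analysis uses the offset symmetrization of [10]. It also uses an idea of Hanneke, Wang and Xu [11], who removed a logarithm from classification rates by separating the input space according to the noise level. Here a change of measure takes the place of that separation.

Simultaneous optimality in all $L^s$ is known for Hölder classes with Gaussian noise [12], and a critical norm index is familiar from Besov classes [13]. ERM is known to be suboptimal for some classes with a divergent entropy integral [14] and for specially constructed convex sets [15]. In our setting the critical index depends on the noise, and ERM fails on ordinary Sobolev balls.

## 2. Noise Condition and Main Results

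Throughout, $0<p<\infty$, $1<q<\infty$, and $\|\cdot\|_s$ is the (quasi)norm of $L^s_{\rho_X}$. The first two definitions and the assumption are those used in [1].

**Definition 1.** The measure $\rho$ has a *$\tau$-quantile of $p$-average type $q$* if for almost every $x$ there are $\alpha_x\in(0,2]$ and $b_x>0$ with
$$
\min\big\{\rho((f^*(x)-u,f^*(x))\mid x),\ \rho((f^*(x),f^*(x)+u)\mid x)\big\}\ge b_xu^{q-1},\qquad 0\le u\le\alpha_x,
$$
and $\gamma(x)=b_x\alpha_x^{q-1}$ satisfies $\|\gamma^{-1}\|_p<\infty$. We write $\mathcal P$ for the set of such measures with $\|\gamma^{-1}\|_p\le\Gamma$ whose target agrees almost everywhere with a member of $\mathcal H$.

**Definition 2.** Let $\mathcal N(\mathcal F,\varepsilon,L^b_\nu)$ be the least number of $\varepsilon$-balls of $L^b_\nu$ needed to cover $\mathcal F$. The *$\ell^2$-empirical covering number* $\mathcal N_2(\mathcal F,\varepsilon)$ is the supremum of $\mathcal N(\mathcal F,\varepsilon,L^2_\nu)$ over all empirical measures $\nu$.

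**Assumption.** For some $a>0$ and $0<\iota<2$,
$$
\log\mathcal N_2(\mathcal H,\varepsilon)\le a\varepsilon^{-\iota},\qquad\varepsilon>0.\tag{4}
$$

For lower bounds we need a converse to (4).

**Definition 3.** The space $\mathcal H$ is *rich* if there is $c_0\in(0,1/4]$ with the following property. For all $N_1,N_2\ge1$ there are disjoint sets $X_1,X_2\subset X$, with $|X_i|=N_i$, such that every function on $X_1\cup X_2$ bounded in absolute value by $c_0N_i^{-1/\iota}$ on $X_i$ extends to a member of $\mathcal H$.

Put
$$
\kappa=2q-2+\iota,\qquad s_*=\frac{\kappa p}{p+2},\qquad
R_m(s)=\begin{cases}m^{-1/\kappa},&s<s_*,\\ (\log m/m)^{1/\kappa},&s=s_*,\\ m^{-p/(s(p+2))},&s>s_*.\end{cases}\tag{5}
$$
Also put $b_0=\min\{\tau,1-\tau\}/8$ and $\Gamma_0=2^{q-1+1/p}/b_0$. Unless stated otherwise, positive constants $C,c$ depend only on $\tau,p,q,s,a,\iota,\Gamma,c_0$.

**Theorem 4.** *Assume (4), and let $0<s<\infty$, $m\ge3$ and $\rho\in\mathcal P$. Then $\mathbb E\|\hat f_{\mathbf z}-f^*\|_s^s\le CR_m(s)^s$. For $0<\delta<1$, with confidence $1-\delta$,*
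$$
\|\hat f_{\mathbf z}-f^*\|_s\le C\,R_m(s)\Big(\log\frac2\delta\Big)^{1/s}.
$$

**Theorem 5.** *Let $\mathcal H$ be rich, $\Gamma\ge\Gamma_0$ and $s\ne s_*$. For all large $m$ and every learning algorithm, there is $\rho\in\mathcal P$ under which the $L^s_{\rho_X}$ error is at least $cR_m(s)$ with probability at least $c$. For the space of Example 9, which satisfies (4), this also holds at $s=s_*$.*

So (5) is the exact rate under (4), including the logarithm. The next theorem shows that ERM is suboptimal as soon as the norm index moves from $r$ in the direction of $s_*$.

**Theorem 6.** *Let $\mathcal H$ be the unit ball of a space $\mathcal H_K$. Suppose that it is rich, satisfies (4), and is uniformly bounded by $1/2$. Let $\Gamma\ge\Gamma_0$, $s\ge1$, and let $m$ be large.*

*(i) If $r\neq s_*$, there is $\rho\in\mathcal P$ such that, with probability at least $c$, every empirical risk minimizer satisfies*
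$$
\|f_{\mathbf z}-f^*\|_s\ge\begin{cases}c\,m^{-r/(s\kappa)},&r<s_*,\\ c\,m^{-1/(2q-r)},&r>s_*.\end{cases}\tag{6}
$$
*This exceeds $R_m(s)$ by a power of $m$ whenever $(s-r)(s_*-r)>0$.*

*(ii) If $r<s\le s_*$, then for every $\lambda>0$ there is $\rho\in\mathcal P$ such that $\|[f_{\mathbf z,\lambda}]_1-f^*\|_s\ge m^{c}R_m(s)$ with probability at least $c$.*

**Remark 7.** The exponents are compared by means of
$$
\frac p{p+2}=\frac r{2q-r},\qquad r<s_*\iff 2q-r<\kappa\iff r>2-\iota.\tag{7}
$$
The power index in [1, Theorem 4] is $\vartheta=1/(2q-(2-\iota)\min\{1,r/2\})$, and [2] obtains the same index for kernel spaces containing the target. Comparison of norms turns it into $\min\{1,r/s\}\vartheta$ in $L^s$. Our index is
$$
\min\Big\{\frac1{2q-2+\iota},\ \frac p{s(p+2)}\Big\}.
$$
It is strictly larger unless $r\ge\max\{2,s\}$, where the two agree. Below $s_*$ it does not involve $p$, and above $s_*$ it involves neither $q$ nor the capacity.

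**Example 8.** Let $\mathcal H$ be the unit ball of the Sobolev space $H^\mu([0,1]^n)$, $\mu>n/2$, with the norm scaled so that $\mathcal H$ is bounded by $1/2$. Then (4) holds with $\iota=n/\mu$ [16].

To see that $\mathcal H$ is rich, take two disjoint subcubes. In the $i$th, place $N_i$ disjointly supported copies of a smooth bump of width of order $N_i^{-1/n}$. A combination of them with coefficients in $[-1,1]$ has norm $O(N_i^{\mu/n})$, by differentiation for integer $\mu$ and by interpolation otherwise.

For $q=2$, the least squares rate $m^{-\mu/(2\mu+n)}$ is therefore attainable in $L^2_{\rho_X}$ whenever $p>4\mu/n$, and unattainable when $p<4\mu/n$. Take $n=\mu=1$ and $p=5$. The $L^2$ index supplied by [1, 2] is $5/19$, ERM cannot exceed $5/18$, and (3) attains the optimal value $1/3$. No sequence $\lambda=\lambda(m)$ makes the kernel scheme attain it.

**Example 9.** Let $X=\{0\}\cup\{1/k:k\ge1\}$ and
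$$
\mathcal H=\{f:\ f(0)=0,\ |f(1/k)|\le k^{-1/\iota}/4\text{ for all }k\}.
$$
This is a compact convex subset of $C(X)$. With $K=(4\varepsilon)^{-\iota}$, covering each coordinate separately gives
$$
\log\mathcal N_2(\mathcal H,\varepsilon)\le\sum_{k<K}\log\big(2(K/k)^{1/\iota}\big)\le(\log2+1/\iota)K.
$$
The space is rich: use the first $N_1+N_2$ points $1/k$, with the smaller set placed first.

## 3. Error Analysis

Write $P$ for integration against $\rho$ and $P_m$ for the sample mean. For a random variable $U$, let $\|U\|_{(k)}=(\mathbb E|U|^k)^{1/k}$.

Let $\operatorname{fat}(\mathcal F,\varepsilon)$ be the largest $N$ for which there are points $x_1,\dots,x_N$ and levels $v_1,\dots,v_N$ such that each $\sigma\in\{\pm1\}^N$ admits $f\in\mathcal F$ with $\sigma_k(f(x_k)-v_k)\ge\varepsilon$ for all $k$. There are at least $e^{N/8}$ sign vectors at mutual Hamming distance at least $N/4$. The corresponding functions are $\varepsilon$-separated in the empirical $\ell^2$ metric, so
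$$
\operatorname{fat}(\mathcal F,\varepsilon)\le8\log\mathcal N_2(\mathcal F,\varepsilon/3).\tag{8}
$$

We quote two results. The first is the $L^b$ form of the Mendelson–Vershynin theorem [17] (see also [18, Section 5]). The second is Dudley's inequality [19, Section 8.1].

**Proposition 10.** *(i) For $1\le b<\infty$ there are $C_b,c_b>0$ such that, for every class $\mathcal F$ bounded by 1 and every finitely supported probability measure $\nu$,*
$$
\log\mathcal N(\mathcal F,\varepsilon,L^b_\nu)\le C_b\operatorname{fat}(\mathcal F,c_b\varepsilon)\log(2/\varepsilon),\qquad0<\varepsilon<1.
$$

*(ii) Let a separable centered process vanish at one index and have sub-Gaussian increments for a pseudometric with diameter $\Delta$ and covering numbers $\mathcal N(\varepsilon)$. Put $I=\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$. Its supremum has mean at most $CI$, and is at most $C(I+\Delta\sqrt{1+v})$ with probability at least $1-e^{-v}$. Here $C$ is absolute.*

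### 3.1. Error Decomposition

In this section $f^*$ need not belong to $\mathcal H$. Define the approximation error and the error set at scale $t$ by
$$
\mathcal D=\inf_{f\in\mathcal H}\|f-f^*\|_{L^\infty_{\rho_X}},\qquad A_t=\{x:|f^t_{\mathbf z}(x)-f^*(x)|>6t\}.
$$
The noise enters through
$$
h_t(x)=\min\{F_x(f^*(x)+t)-\tau,\ \tau-F_x(f^*(x)-t)\}\in[0,1].
$$

For $t>\mathcal D$, fix $f_0\in\mathcal H_0$ with $|f_0-f^*|\le t$ almost everywhere. Put $\phi_f^\pm=\varphi(\pm(f-f_0)/t)$ and
$$
\xi_+=\mathbf 1\{y\le f^*(x)+t\}-\tau,\qquad \xi_-=\tau-\mathbf 1\{y\le f^*(x)-t\}.
$$
Then $\mathbb E(\xi_\pm\mid x)\ge h_t(x)$. The sample error is $\mathcal S=\mathcal S_++\mathcal S_-$, where
$$
\mathcal S_\pm=\sup_{f\in\mathcal H_0}\Big\{\tfrac12P\big(h_t(\phi_f^\pm)^2\big)-P_m\big(\xi_\pm(\phi_f^\pm)^2\big)\Big\}.
$$

**Lemma 11.** *For $t>\mathcal D$, almost surely,*
$$
\int_{A_t}h_t\,d\rho_X\le4\mathcal S+\frac2m.\tag{9}
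$$
*For every integer $J\ge0$,*
$$
\|\hat f_{\mathbf z}-f^*\|_s^s\le48^s\Big(t_J^s+\sum_{j=1}^Jt_j^s\,\rho_X(A_{t_j})\Big).\tag{10}
$$

*Proof.* Where $\phi_f^+>0$ we have $(f+f_0)/2>f^*+t$, and where $\phi_f^->0$ we have $(f+f_0)/2<f^*-t$. Where $|f-f^*|>6t$, one of $\phi_f^\pm$ equals 1. Hence, for every $f\in\mathcal H_0$,
$$
T_t(f,f_0)\ge P_m\big(\xi_+(\phi_f^+)^2\big)+P_m\big(\xi_-(\phi_f^-)^2\big)\ge\frac12\int_{\{|f-f^*|>6t\}}h_t\,d\rho_X-\mathcal S.
$$
By antisymmetry, $\sup_gT_t(f_0,g)\le\mathcal S$. The definition of $f^t_{\mathbf z}$ then gives $T_t(f_{\mathbf z}^t,f_0)\le\mathcal S+1/m$. Taking $f=f^t_{\mathbf z}$ in the display proves (9).

Now let $j\ge0$ and $x\notin A_{t_1}\cup\dots\cup A_{t_j}$. We claim that $|\hat f_j(x)-f^*(x)|\le6t_j$. This is clear for $j=0$. If it holds for $j-1$, then $|f_{\mathbf z}^{t_j}(x)-\hat f_{j-1}(x)|\le18t_j$, so $\hat f_j(x)=f^{t_j}_{\mathbf z}(x)$ and the claim follows.

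The later corrections in (3) total at most $18t_j$, so $|\hat f_{\mathbf z}(x)-f^*(x)|\le24t_j=48t_{j+1}$. Apply this at each $x$ with the largest admissible $j\le J$, and integrate to get (10). □

### 3.2. A Weighted Concentration Inequality and the Sample Error

The next lemma is what keeps extra logarithms out of Theorem 4. We chain with respect to a measure concentrated on the noisiest inputs. This is possible because (4) is uniform over empirical measures, and the algorithm does not need to know the measure.

**Lemma 12.** *Let $\beta,d\ge1$. Let $\Phi$ be a countable class of measurable functions $X\to[0,1]$, containing 0, such that*
$$
\int_0^1\sqrt{\log\mathcal N(\Phi,\varepsilon,L_\nu^{2\beta+2})}\,d\varepsilon\le\sqrt d
$$
*for every finitely supported probability measure $\nu$. Let $\xi:Z\to[-1,1]$ and $h:X\to[0,1]$ satisfy $\mathbb E(\xi\mid x)\ge h(x)$. For $0<\eta\le1$ put $\omega=\min\{1,\eta/h\}$. Then, for $k\ge1$ and an absolute constant $C$,*
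$$
\Big\|\sup_{\phi\in\Phi}\big\{\tfrac12P(h\phi^2)-P_m(\xi\phi^2)\big\}\Big\|_{(k)}\le C\Big(\eta P\omega^\beta+\frac{d+k}{m\eta}\Big).
$$

*Proof.* Put $\zeta=\xi-h/4$, so that $|\zeta|\le2$. The expression in braces is at most
$$
(P-P_m)(\zeta\phi^2)-\tfrac14(P+P_m)(h\phi^2).
$$
Replace $P$ by the mean over an independent sample, using Jensen's inequality. Exchanging corresponding points of the two samples leaves the second term unchanged. The norm in question is therefore at most $2\|U\|_{(k)}$, where
$$
U=\sup_{\phi\in\Phi}\big\{Q(\phi)-\tfrac14P_m(h\phi^2)\big\}\ge0,\qquad Q(\phi)=\frac1m\sum_i\sigma_i\zeta(x_i,y_i)\phi^2(x_i),
$$
and the $\sigma_i$ are independent random signs.

Fix the sample. Put $M=P_m\omega^\beta>0$, and let $\nu$ give mass $\omega^\beta(x_i)/(mM)$ to $x_i$. For $u\ge M$ let
$$
\Phi_u=\{\phi\in\Phi:P_m(h\phi^2)\le\eta u\}.
$$
Since $1/\omega\le\omega^\beta+h/\eta$, each $\phi\in\Phi_u$ satisfies $P_m(\phi^2/\omega)\le2u$. For $\phi,\psi\in\Phi_u$ and $\chi=\max\{\phi,\psi\}\le1$,
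$$
(\phi^2-\psi^2)^2\le4\chi^2(\phi-\psi)^2\le4\Big(\frac{\chi^2}\omega\Big)^{\beta/(\beta+1)}\big(\omega^\beta|\phi-\psi|^{2\beta+2}\big)^{1/(\beta+1)}.
$$
Hölder's inequality gives
$$
P_m(\phi^2-\psi^2)^2\le4(4u)^{\beta/(\beta+1)}M^{1/(\beta+1)}\|\phi-\psi\|^2_{L_\nu^{2\beta+2}}\le16u\,\|\phi-\psi\|^2_{L_\nu^{2\beta+2}}.
$$
Thus $Q$ is sub-Gaussian on $\Phi_u$ for the pseudometric $8\sqrt{u/m}\,\|\phi-\psi\|_{L_\nu^{2\beta+2}}$. By Proposition 10(ii), with conditional probability at least $1-e^{-v}$,
$$
\sup_{\Phi_u}Q\le C_1\sqrt{u(d+v)/m}.\tag{11}
$$

Take $u_0=M+128C_1^2(d+v)/(m\eta^2)$. For each $j\ge0$ apply (11) with $u_j=2^ju_0$ and with $v+j+1$ in place of $v$. Since $d+v+j+1\le2^{j+1}(d+v)$, with conditional probability at least $1-e^{-v}$ we have
$$
\sup_{\Phi_{u_j}}Q\le\eta u_j/8\qquad\text{for all }j\ge0.
$$
On $\Phi_{u_j}\setminus\Phi_{u_{j-1}}$ the term $\frac14P_m(h\phi^2)$ exceeds $\eta u_j/8$. So $U\le\eta u_0/8$ on this event. Integration over $v$ yields
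$$
\|U\|_{(k)}\le C\Big(\eta\|M\|_{(k)}+\frac{d+k}{m\eta}\Big).
$$
Finally, $0\le\omega^\beta\le1$ implies $\mathbb Ee^{mM}\le\exp(2mP\omega^\beta)$. Hence $\|M\|_{(k)}\le2P\omega^\beta+k/m$, and the lemma follows because $\eta\le1$. □

We obtain a bound at each scale that requires no noise condition.

**Proposition 13.** *Assume (4). For every $\rho$, all $\mathcal D<t\le1$, $\eta>0$ and $\beta,k\ge1$,*
$$
\|\rho_X(A_t)\|_{(k)}\le C\Big(\frac{t^{-\iota}+k}{m\eta^2}+\int_X\min\Big\{1,\frac\eta{h_t}\Big\}^\beta d\rho_X\Big),\tag{12}
$$
*where $C$ depends only on $a,\iota,\beta$.*

*Proof.* If $\eta>1$, the integral equals 1 and the bound is trivial. Let $\eta\le1$.

The classes $\Phi^\pm=\{\phi_f^\pm:f\in\mathcal H_0\}$ contain 0. As $\varphi$ is 1-Lipschitz, $\log\mathcal N_2(\Phi^\pm,\varepsilon)\le a(t\varepsilon)^{-\iota}$. By (8) and Proposition 10(i),
$$
\log\mathcal N(\Phi^\pm,\varepsilon,L_\nu^{2\beta+2})\le Ct^{-\iota}\varepsilon^{-\iota}\log(2/\varepsilon).
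$$
Since $\iota<2$, Lemma 12 bounds $\mathcal S_\pm$ with $d=Ct^{-\iota}$. By (9),
$$
\rho_X(A_t)\le\rho_X\{h_t\le\eta\}+\eta^{-1}(4\mathcal S+2/m).
$$
The first term on the right is at most the integral in (12), which completes the proof. □

### 3.3. Bounding the Total Error

We can now sum over the scales.

**Theorem 14.** *Assume (4), and let $\rho$ satisfy the noise condition of Definition 1 with $\|\gamma^{-1}\|_p\le\Gamma$. For $0<s<\infty$, $m\ge3$ and $k\ge1$,*
$$
\big\|\,\|\hat f_{\mathbf z}-f^*\|_s^s\,\big\|_{(k)}\le C\big(\mathcal D^s+kR_m(s)^s\big).
$$

*Proof.* For $t\le1$ the noise condition gives
$$
h_t(x)\ge b_x\min\{t,\alpha_x\}^{q-1}\ge\gamma(x)(t/2)^{q-1}.
$$
Let $J$ be the number of $j\ge1$ with $t_j>\max\{\mathcal D,m^{-1/\kappa}\}$. Then $J\le C\log m$ and $t_J\le2\max\{\mathcal D,R_m(s)\}$, which bounds the first term of (10).

Put $\ell=\log m$ if $s=s_*$, and $\ell=1$ otherwise. Define
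$$
\gamma_j=\Big(\frac{\ell}{mt_j^\kappa}\Big)^{1/(p+2)},\qquad I_j=\gamma_j^{-p}\int_X\min\{1,\gamma_j/\gamma\}^{p+1}d\rho_X.
$$
The $\gamma_j$ form an increasing geometric sequence. Summing separately over $\gamma_j<\gamma(x)$ and $\gamma_j\ge\gamma(x)$ under the integral gives
$$
\sum_jI_j\le C\int_X\gamma^{-p}d\rho_X\le C.\tag{13}
$$
Proposition 13 with $\beta=p+1$ and $\eta=\gamma_j(t_j/2)^{q-1}$ gives, for $1\le j\le J$,
$$
t_j^s\,\|\rho_X(A_{t_j})\|_{(k)}\le Ct_j^s\gamma_j^p\Big(\frac k\ell+I_j\Big)=C\Big(\frac\ell m\Big)^{s_*/\kappa}t_j^{s-s_*}\Big(\frac k\ell+I_j\Big).
$$
We sum over $j\le J$.

- If $s<s_*$, the sum is at most $Ckm^{-s/\kappa}$, because $t_j>m^{-1/\kappa}$.
- If $s>s_*$, the sum is at most $Ckm^{-s_*/\kappa}$.
- If $s=s_*$, then (13) and $J\le C\ell$ bound it by $Ck(\ell/m)^{s_*/\kappa}$.

In each case the bound is $CkR_m(s)^s$. Now apply Minkowski's inequality to (10). □

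*Proof of Theorem 4.* Here $\mathcal D=0$. Take $k=1$ for the expectation. For the confidence bound, use Markov's inequality with $k=\max\{1,\log(1/\delta)\}$. □

## 4. Lower Bounds

### 4.1. Arbitrary Algorithms

We use Assouad's method with conditional laws that differ only in two atoms.

**Lemma 15.** *Let $u_0,\dots,u_N\in X$ be distinct. For $1\le k\le N$, let $\varepsilon_k\in(0,1/4]$, $w_k\in(0,1]$ and $\pi_k>0$ satisfy*
$$
\sum_k\pi_kw_k^{-p}\le1,\qquad m\pi_kw_k^2(2\varepsilon_k)^{2q-2}\le1.\tag{14}
$$
*Suppose that each $\sigma\in\{\pm1\}^N$ admits $f_\sigma\in\mathcal H$ with $f_\sigma(u_0)=0$ and $f_\sigma(u_k)=\sigma_k\varepsilon_k$. If $\Gamma\ge\Gamma_0$, then for every estimator $f$ there is $\rho\in\mathcal P$ under which*
$$
\|f-f^*\|_s^s\ge\tfrac18\sum_k\pi_k\varepsilon_k^s
$$
*with probability at least $1/8$.*

*Proof.* Give $u_k$ mass $\pi_k$ and $u_0$ the remaining mass. Put $\varepsilon_0=0$ and $w_0=\sigma_0=1$.

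Let $\nu_k$ be $b_0w_k$ times the sum of the two measures with densities
$$
(q-1)|y\mp\varepsilon_k|^{q-2}\,\mathbf 1\{|y\mp\varepsilon_k|<1/2\}.
$$
It is symmetric, has total mass $2n_k\le4b_0$, and gives $(0,\varepsilon_k)$ the mass $d_k=b_0w_k(2\varepsilon_k)^{q-1}\le b_0$. Define
$$
\rho_\sigma(\cdot\mid u_k)=\nu_k+(\tau-n_k-\sigma_kd_k)\delta_{-1}+(1-\tau-n_k+\sigma_kd_k)\delta_1.
$$
Its $\tau$-quantile is $\sigma_k\varepsilon_k$, and Definition 1 holds with $b_x=b_0w_k$ and $\alpha_x=1/2$. By (14), $\|\gamma^{-1}\|_p\le\Gamma_0$, so $\rho_\sigma\in\mathcal P$.

Both atoms have mass at least $5b_0$. Suppose $\sigma$ and $\sigma'$ differ only at $k$. Bounding the conditional Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$
\mathrm{KL}(\rho_\sigma^m,\rho_{\sigma'}^m)\le\frac{8m\pi_kd_k^2}{5b_0}\le\frac1{10}.
$$
For uniformly random $\sigma$, Pinsker's inequality therefore shows that $\sigma_kf(u_k)\le0$ with probability at least $1/4$.

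The quantity $\|f-f_\sigma\|_s^s$ is at least $\sum_k\pi_k\varepsilon_k^s\mathbf 1\{\sigma_kf(u_k)\le0\}$. This sum is bounded by $H=\sum_k\pi_k\varepsilon_k^s$ and has mean at least $H/4$. So it is at least $H/8$ with probability at least $1/8$, and the same holds for some fixed $\sigma$. □

*Proof of Theorem 5.* For $s\ne s_*$, use richness with $N_1=N$ and $N_2=1$.

If $s<s_*$, take $N=\lceil m^{\iota/\kappa}\rceil$, $\varepsilon_k=c_0N^{-1/\iota}$, $w_k=1$ and $\pi_k=1/N$. If $s>s_*$, take $N=1$, $\varepsilon_1=c_0$, $w_1=m^{-1/(p+2)}$ and $\pi_1=w_1^p$. In both cases (14) holds and $\sum_k\pi_k\varepsilon_k^s\ge cR_m(s)^s$.

For $s=s_*$ and Example 9, take $N=\lceil m^{\iota/(2\kappa)}\rceil$, $\ell=\sum_{k\le N}1/k$, $u_0=0$, and
$$
u_k=\frac1k,\qquad\varepsilon_k=\frac{k^{-1/\iota}}4,\qquad w_k=\Big(\frac{\ell k^{\kappa/\iota}}m\Big)^{1/(p+2)},\qquad\pi_k=\frac{w_k^p}{k\ell}.
$$
For large $m$ all $w_k\le1$, and (14) holds. Moreover $\sum_k\pi_k\varepsilon_k^{s_*}=4^{-s_*}(\ell/m)^{s_*/\kappa}$ with $\ell\ge c\log m$. □

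### 4.2. ERM and the Kernel Scheme

The idea is that ERM gives up the signal in one part of $X$ in order to spend its norm budget on fitting noise in another.

Let $\rho_X$ be carried by one or two disjoint sets $X_i$ of sizes $N_i$ and masses $\pi_i$. Let $f^*\in\mathcal H$ and $0<\varepsilon_i\le1/4$. On $X_i$ put $y=f^*(x)+e$, where $e$ has density $b_0\pi_i^{1/p}(q-1)|u|^{q-2}$ on $(-\varepsilon_i,\varepsilon_i)$. Its remaining mass is placed at $\pm\varepsilon_i$ so that $\Pr(e<0)=\tau$. Definition 1 holds with $b_x=b_0\pi_i^{1/p}$ and $\alpha_x=1/2$, so $\rho\in\mathcal P$.

Define
$$
D(g)=\mathcal E_{\mathbf z}(f^*+g)-\mathcal E_{\mathbf z}(f^*),\qquad \Sigma_x=\sum_{l:\,x_l=x}(\mathbf 1\{e_l<0\}-\tau),
$$
$$
G_i=\frac{\varepsilon_i}m\sum_{x\in X_i}|\Sigma_x|,\qquad V_i=\pi_i^{1+1/p}\varepsilon_i^q,\qquad W_i=\varepsilon_i\sqrt{\pi_iN_i/m}.
$$

**Lemma 16.** *(a) For every $g$, $D(g)\ge\frac1m\sum_i\sum_{x\in X_i}\Sigma_x[g(x)]_{\varepsilon_i}$.*

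*(b) For $0<\theta\le1$ there is a random variable $B_\theta\ge0$, with $\mathbb EB_\theta\le\theta^q\sum_iV_i$, such that $D(\theta g)\le\frac\theta m\sum_x\Sigma_xg(x)+B_\theta$ whenever $|g|\le\varepsilon_i$ on each $X_i$.*

*(c) We have $\mathbb EG_i^2\le W_i^2$. If $\rho_X$ is uniform on $X_i$ and $m\pi_i\ge N_i$, then $\Pr(G_i\ge c_1W_i)\ge c_1$, where $c_1>0$ depends only on $\tau$.*

*Proof.* From $L_\tau(e-u)-L_\tau(e)=\int_0^u(\mathbf 1\{e<v\}-\tau)\,dv$ we get
$$
0\le L_\tau(e-u)-L_\tau(e)-u(\mathbf 1\{e<0\}-\tau)\le|u|\mathbf 1\{|e|<|u|\}.
$$
As $|e|\le\varepsilon_i$ on $X_i$, replacing $u$ by $[u]_{\varepsilon_i}$ cannot increase the loss. The left inequality then gives (a). The right inequality gives (b) with
$$
B_\theta=\frac1m\sum_i\sum_{l:\,x_l\in X_i}\theta\varepsilon_i\mathbf 1\{|e_l|<\theta\varepsilon_i\}.
$$

For (c), let $v_x=m\rho_X(\{x\})$. Then $\mathbb E\Sigma_x^2=\tau(1-\tau)v_x$, and the Cauchy–Schwarz inequality gives the first claim. If $v_x\ge1$, then $\mathbb E\Sigma_x^4\le4v_x^2$, so Hölder's inequality gives $\mathbb E|\Sigma_x|\ge c\sqrt{v_x}$. In the uniform case this yields $\mathbb EG_i\ge cW_i$, and the Paley–Zygmund inequality finishes the proof. □

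*Proof of Theorem 6(i).* Put $\bar\kappa=\max\{\kappa,2q-r\}$. We use the sets of Definition 3 with $\varepsilon_i=c_0N_i^{-1/\iota}$. One is a single point of mass $m^{-r/\bar\kappa}$. The other has $\lceil m^{\iota/\bar\kappa}\rceil$ points and carries the remaining mass. The single point is $X_1$ if $r<s_*$, and is $X_2$ if $r>s_*$.

The value of $W$ is of order $m^{-(r+\bar\kappa)/(2\bar\kappa)}$ for the single point and $m^{-(2-\iota+\bar\kappa)/(2\bar\kappa)}$ for the other set. By (7), in both cases,
$$
V_1\asymp V_2\asymp W_2\asymp m^{-q/\bar\kappa},\qquad W_1=o(W_2),\qquad m\pi_2/N_2\to\infty.\tag{15}
$$

*Step 1: the target.* Among signed measures on $X_1$ of total variation 1, let $\Lambda$ minimize $\sup_{f\in\mathcal H}\int f\,d\Lambda$, and call the minimum $\varrho$. Richness gives $\varrho\ge\varepsilon_1$. Comparing support functions shows that the compact convex set $\mathcal H|_{X_1}$ contains $[-\varrho,\varrho]^{N_1}$. Hence (8) and (4) give $\varrho\le C\varepsilon_1$.

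Let $f^*$ be the unit vector of $\mathcal H_K$ with $\langle f,f^*\rangle_K=\varrho^{-1}\int f\,d\Lambda$ for all $f$. Let $\rho_X$ equal $\pi_1|\Lambda|$ on $X_1$ and be uniform on $X_2$. For $f\in\mathcal H$, since $s\ge1$,
$$
\|f-f^*\|_K^2\le2\langle f^*-f,f^*\rangle_K\le\frac2{\varepsilon_1}\int|f-f^*|\,d|\Lambda|\le\frac{2\|f-f^*\|_s}{\varepsilon_1\pi_1^{1/s}}.\tag{16}
$$

*Step 2: a function that fits the noise.* By richness, some $g\in\mathcal H$ equals $-\varepsilon_1\operatorname{sgn}\Lambda(\{x\})$ on $X_1$ and $-\varepsilon_2\operatorname{sgn}\Sigma_x$ on $X_2$. Since
$$
\|f^*+\theta g\|_K^2\le1-2\theta\varepsilon_1/\varrho+\theta^2,
$$
we have $f^*+\theta g\in\mathcal H$ for every sufficiently small constant $\theta>0$.

Lemma 16(b) gives $D(\theta g)\le-\theta G_2+\theta G_1+B_\theta$. By (15) and $q>1$, we can fix $\theta$ so that $\mathbb E(G_1+B_\theta/\theta)\le c_1^2W_2/4$ for large $m$. Lemma 16(c) and Markov's inequality then show that
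$$
D(\theta g)\le-c_1\theta W_2/2\quad\text{with probability at least }c_1/2.\tag{17}
$$

*Step 3: no function near $f^*$ does as well.* Apply Lemma 16(a), and then Proposition 10(ii) on each $X_i$, conditionally on the inputs. By (4), for $\eta>0$,
$$
\mathbb E\sup_{\|g'\|_K\le\eta}(-D(g'))\le C\sum_i\sqrt{\frac{\pi_i}m}\int_0^{\varepsilon_i}\Big(\frac\eta u\Big)^{\iota/2}du\le C\eta^{\iota/2}(W_1+W_2).
$$
The supremum is nonnegative. For a small constant $\eta$, it is therefore below $c_1\theta W_2/2$ with probability at least $1-c_1/4$.

Together with (17), this shows that with probability at least $c_1/4$ every minimizer has $\|f_{\mathbf z}-f^*\|_K>\eta$. Then (16) gives $\|f_{\mathbf z}-f^*\|_s\ge c\varepsilon_1\pi_1^{1/s}$, which is (6). The comparison with $R_m(s)$ follows from (7). □

*Proof of Theorem 6(ii).* By (7), $\kappa>2q-r>q$. Fix a small $\varsigma>0$ and put $\lambda_0=m^{-q/\kappa-\varsigma}$.

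Suppose first that $\lambda\ge\lambda_0$. Take $N_1=N_2=1$, $\varepsilon_1=c_0$, $\varepsilon_2=1/m$ and $\pi_1=m^{-r/\kappa-\varsigma}=1-\pi_2$. Choose $f^*\in\mathcal H$ equal to $c_0$ on $X_1$ and to 0 on $X_2$. For small $\varsigma$, all of $V_1,V_2,W_1,W_2$ are $o(\lambda_0)$. Comparison with the zero function and Lemma 16 give
$$
\lambda\|f_{\mathbf z,\lambda}\|_K^2\le D(-f^*)-D(f_{\mathbf z,\lambda}-f^*)\le2(G_1+G_2)+B_1.
$$
Hence $\|f_{\mathbf z,\lambda}\|_{C(X)}\to0$ in probability, uniformly in $\lambda\ge\lambda_0$. With probability tending to 1, the error is thus at least $c_0\pi_1^{1/s}/2$. As $r<s\le s_*$, this exceeds $R_m(s)$ by a power of $m$ when $\varsigma$ is small.

Suppose next that $\lambda<\lambda_0$. Take $f^*=0$ and a single uniformly weighted set $X_1$ from Definition 3, with
$$
\varepsilon_1=m^{-(1-\iota\varsigma/2)/\kappa},\qquad N_1=\lceil m\varepsilon_1^{2q-2}\rceil.
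$$
Then $V_1\asymp W_1\asymp\varepsilon_1^q$. The values $-\varepsilon_1\operatorname{sgn}\Sigma_x$ extend to some $g\in\mathcal H_K$ with $\|g\|_K^2\le C\varepsilon_1^2N_1^{2/\iota}\le Cm^\varsigma$, so $\lambda\|g\|_K^2=o(W_1)$. As in (17), for a small constant $\theta$ and with probability at least $c_1/2$,
$$
D(f_{\mathbf z,\lambda})\le D(\theta g)+\lambda\|\theta g\|_K^2\le-cW_1.
$$
On the other hand, Lemma 16(a) gives
$$
-D(f)\le\frac1m\Big(N_1\sum_x\Sigma_x^2\Big)^{1/2}\|[f]_{\varepsilon_1}\|_2,\qquad\text{where }\ \mathbb E\sum_x\Sigma_x^2\le m.
$$
By Markov's inequality, $\|[f_{\mathbf z,\lambda}]_{\varepsilon_1}\|_2\ge c\varepsilon_1$ with probability at least $c_1/4$. On this event,
$$
\|[f_{\mathbf z,\lambda}]_1\|_s\ge\|[f_{\mathbf z,\lambda}]_{\varepsilon_1}\|_1\ge\varepsilon_1^{-1}\|[f_{\mathbf z,\lambda}]_{\varepsilon_1}\|_2^2\ge c\varepsilon_1.
$$
This again exceeds $R_m(s)$ by a power of $m$. □

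## 5. Further Discussions

The index $r$ arises from calibrating the pinball loss, whereas the optimal rate changes at $s_*$. The schemes (1) combine errors of all sizes in one objective, which lets them trade a large error on a small set against small errors elsewhere. Scheme (3) controls each size separately.

When $p=\infty$, Theorem 4 applies with every finite $p$. It gives the rate $m^{-1/\kappa}$ for $s<\kappa$, and any power index below $1/s$ for $s\ge\kappa$. Lemma 15 with $w_k=1$ shows that these indices cannot be improved. We have not determined the exact lower-order factor for $p=\infty$ and $s\ge\kappa$, nor whether the logarithm at $s_*$ is needed for Sobolev balls.

As in [1], the marginal $\rho_X$ is unrestricted, and our lower bounds use that freedom. Faster rates may hold for a prescribed marginal. Finally, the optimization defining $f_{\mathbf z}^t$ is not convex, and we do not know a polynomial-time algorithm that attains (5) on general kernel balls.
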